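# Tight Bounds for Reasoner-Free Query Generation from Best-First Leading Diagnoses in Interactive Knowledge Base Debugging

Claude

*Autonomous unpublished manuscript*

## Abstract

A faulty knowledge base (KB) can have far too many diagnoses to list. Interactive debuggers therefore compute only the $k$ best ones, the *leading diagnoses*, derive a query from them, and repeat. Rodler showed how to optimize each such query without a logical reasoner. We determine what this architecture can achieve over a whole session.

In our model, queries are sets of KB axioms, answers are correct, and the true diagnosis is minimal. The query generator sees the problem only through the leading diagnoses and the axiom fault probabilities. Let the KB have $n$ axioms, and let the true diagnosis have $d$ axioms and rank at most $r$, where $2d\le n$ and $d<r\le\binom nd$. We prove that the optimal worst-case expected number of queries is

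$$\Theta\Big(d+\log r+\log\big(1+\tfrac rk\big)\log(1+\rho)\Big),\qquad \rho=\min\Big\{d,\ \frac{d\log(2n/d)}{\log r}\Big\}.$$

One randomized algorithm attains this bound without knowing $d$ or $r$. In particular, a *single* leading diagnosis suffices for $O(d+\log r\cdot\log\log n)$ queries, whereas canonical queries can require $\Omega(r/k)$ for one fault. The factor $\log\log n$ cannot be removed, even for independent faults and superpolynomially many leading diagnoses.

We also treat the total number of axioms shown to the user. For diagnoses of at most $d$ axioms and unrestricted $n$, the best possible ratio to a debugger that knows all diagnoses is $\Theta(d^2)$, for every $k$.

## 1 Introduction

When a KB is inconsistent or has unwanted consequences, a *diagnosis* is a set of axioms whose removal repairs it. Logic alone cannot tell which diagnosis consists of the axioms that are actually wrong. Interactive debuggers [8,14], like sequential diagnosis systems before them [3], find this *true diagnosis* by questioning a user.

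Since there may be exponentially many diagnoses, these systems work with a few leading ones [4]. They repeat three steps:

1. A diagnosis engine computes the $k$ best diagnoses that agree with the answers so far.
2. A query generator derives a query from them.
3. The user's answer is recorded as a new test case.

Rodler [9] made the second step independent of the reasoner. His *canonical queries* are sets of axioms obtained from the leading diagnoses by set operations, and his search optimizes them for measures such as information gain. The purpose is a session with few and small queries. However, the guarantees concern one query and the $k$ diagnoses in view, which need not include the true one. Three questions remain:

- How short can the whole session be?
- How many leading diagnoses does that require?
- What is lost because the best diagnoses are a biased sample? This has been studied experimentally [11].

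We answer them for generators that ask about sets of axioms and have no access to the problem beyond the leading diagnoses and fault probabilities. The user answers correctly, and the true diagnosis is minimal. It has $d$ of the $n$ axioms and is among the $r$ best diagnoses.

1. **The optimal number of queries** is the expression in the abstract, for $2d\le n$ and $d<r\le\binom nd$ (Proposition 4). Thus, for fixed $\varepsilon>0$, computing $r^{1-\varepsilon}$ leading diagnoses instead of one improves the worst case by only a constant factor.
2. **Best-first order costs a factor $\log\log n$.** Suppose diagnoses are ranked by a distribution with entropy $H$ and mean diagnosis size $\bar d$. One leading diagnosis gives $O(\bar d+H\log\log n)$ queries on average, and this is tight in the worst case. One randomly sampled diagnosis gives $O(\bar d+H)$ (Corollary 1).
3. **Canonical queries can be exponentially worse than optimal**, and randomization is necessary (Proposition 1).
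4. **For the number of axioms shown**, the optimal ratio to a debugger with complete knowledge is $\Theta(d^2)$, if diagnoses have at most $d$ axioms and $n$ is unrestricted (Proposition 5).

The algorithm behind the first result uses the leading diagnosis in two ways. If it is close to the true diagnosis, a random one of its unconfirmed axioms is likely to be faulty. If it is far away, a random query of the right density eliminates, in expectation, a constant fraction of *all* far diagnoses, including those never computed.

For the lower bound, we hide the true diagnosis behind levels of increasingly accurate decoys. An encoding argument shows that queries asked while one level is visible do little to eliminate deeper levels.

Section 2 fixes the model. Section 3 discusses earlier work and proves the results. Section 4 concludes.

## 2 Preliminaries

### 2.1 Assumptions

As in [9], entailment is monotonic, idempotent and extensive. We further assume:

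- (A1) The faulty axioms form a nonempty minimal diagnosis $\mathcal D^*$, the *true diagnosis*.
- (A2) The user answers every query correctly.

We write $\log$ for the binary logarithm and $[m]$ for $\{1,\dots,m\}$. Constants in asymptotic notation are absolute.

### 2.2 Knowledge Base Debugging: Basics

A *diagnosis problem instance* (DPI) $\langle\mathcal K,\mathcal B,P,N\rangle_R$ consists of $n$ possibly faulty axioms $\mathcal K$, correct background knowledge $\mathcal B$, positive and negative test cases $P$ and $N$, and requirements $R$ that include consistency.

**Definition 1 (Diagnosis).** A set $\mathcal D\subseteq\mathcal K$ is a *diagnosis* if $(\mathcal K\setminus\mathcal D)\cup\mathcal B\cup\bigcup P$ meets $R$ and entails no member of $N$. The set of $\subseteq$-minimal diagnoses is denoted by $\mathbf{mD}$.

Independent axiom fault probabilities induce a distribution on $\mathbf{mD}$ with $p(\mathcal D)\propto\prod_{a\in\mathcal D}p(a)/(1-p(a))$. The following lemma supplies the instances for our lower bounds.

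**Lemma 1.** Let $\mathcal K$ be a set of propositional atoms with costs $c(a)>0$. Let $\mathbf G$ be a nonempty family of nonempty subsets of $\mathcal K$, none containing another. Then there are a DPI with $\mathbf{mD}=\mathbf G$ and independent fault probabilities with $p(\mathcal D)\propto\exp(-\sum_{a\in\mathcal D}c(a))$.

*Proof.* Take $\mathcal B=\{\bigvee_{X\in\mathbf G}\bigwedge_{a\in X}\neg a\}$, no test cases, and consistency as the only requirement. A set is then a diagnosis iff it contains a member of $\mathbf G$. Put $p(a)=1/(1+e^{c(a)})$. ∎

### 2.3 Interactive Knowledge Base Debugging: Basics

**Definition 2 (Query).** A *query* is a set $Q\subseteq\mathcal K$. Its answer is *positive* if $Q\cap\mathcal D^*=\emptyset$ and *negative* otherwise. A set $X\subseteq\mathcal K$ is *compatible* if, in place of $\mathcal D^*$, it would have produced all answers given so far.

These are the explicit-entailments queries of [9], except that we do not require a query to discriminate between the leading diagnoses. Adding the answered queries as test cases invalidates exactly the incompatible members of $\mathbf{mD}$ [9, Sec. 3.4.1].

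**Definition 3 (Leading Diagnoses).** Fix a total *preference order* on $\mathbf{mD}$, for instance by decreasing probability. The *leading diagnoses* $\mathbf D$ are the $k$ best compatible members of $\mathbf{mD}$, or all compatible members if there are fewer. The *rank* of a diagnosis is its position in the order on all of $\mathbf{mD}$.

This is the static mode of [8]. Remark 1 treats the dynamic mode.

**Definition 4 (Generator).** A *generator* is a possibly randomized procedure that knows $k$, the names of the axioms, and their fault probabilities if these are given. At each step it sees the leading diagnoses in order. It then either asks a query or stops and outputs $\mathcal D^*$. Its output must always be correct, and it has no other access to the DPI.

The reasoner-free stages of the method in [9] have exactly this access. Its optional enrichment stage calls a reasoner and is outside the model.

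## 3 Query Computation

We solve the following problem up to constant factors.

**Problem Definition 1.** Determine $T(n,d,r,k)$, the least expected number of queries that a generator can guarantee for all DPIs with $n$ axioms, all preference orders, and all true diagnoses with $d$ axioms and rank at most $r$.

The expectation is over the generator's random choices. Throughout, $r\ge2$, and we put

$$\nu=\log\frac{2n}{d},\qquad \rho=\min\Big\{d,\frac{d\nu}{\log r}\Big\},\qquad \Phi=d+\log r+\log\big(1+\tfrac rk\big)\log(1+\rho).$$

### 3.1 Related Work

The methods of [9], developed further in [10,12], optimize the next query with respect to the leading diagnoses. Rodler and Elichanova [11] compare best-first, random and other samples of diagnoses in experiments. We know of no earlier tight bound on session length in terms of $k$ and the rank.

Queries as in Definition 2 are group tests [1]. Ignoring the leading diagnoses, Hwang's method [6] uses $O(d\nu)$ of them. If $r$ candidate sets of size $d$ are *explicitly listed*, then $O(d+\log r)$ tests suffice, by results of Triesch [15] and Vorobyev [16]. Gonen, Langberg and Sprintson [5] give the lower bound $\Omega(d+\log r)$, whose example we reuse. Nikpey, Sarkar and Saeedi Bidokhti [7] obtain entropy bounds for an explicitly given distribution. The algorithms of [5,7,15,16] work with the whole candidate family, which a debugger cannot compute.

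Two ingredients of our algorithms are known. Approximate recovery by random tests, followed by individual tests, is a standard device in group testing [1,13]. The upper bound in Section 3.5 adapts a classical certificate argument for decision trees [2]. What is new is the analysis under best-first access and the lower bounds that match it.

### 3.2 Limits of Canonical and Deterministic Queries

Canonical queries and their minimized versions are subsets of $U_{\mathbf D}$, the union of the leading diagnoses [9]. We first show that an optimal generator must go beyond this set and must be randomized.

**Proposition 1.**

1. Let $d=1$ and $r\le n$. A generator that asks only subsets of $U_{\mathbf D}$ needs $\Omega(r/k)$ expected queries in the worst case.
2. A deterministic generator needs more than $\min\{\log\binom nd,\ (r-2)/k\}-1$ queries in the worst case.

*Proof.* Ad 1.: Let $\mathbf{mD}$ consist of $r$ singletons, let $\mathcal D^*$ be uniform among them, and fix the generator's random choices. Every query has at most $k$ axioms. So the first $t$ queries on the branch of positive answers touch at most $kt$ diagnoses, and the other diagnoses are not yet distinguished. Hence at most $kt+1$ of the $r$ sessions end within $t$ queries. The mean length is at least $\sum_{t\ge0}\max\{0,1-(kt+1)/r\}=\Omega(r/k)$.

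Ad 2.: Fix an order on all $d$-sets. Always display the $k$ best compatible $d$-sets, and give the answer that keeps at least half of the compatible $d$-sets. Suppose the generator stops after $t$ queries, where $t$ is at most the stated bound. At least two $d$-sets are still compatible. Two of these, together with the at most $k(t+1)$ sets displayed, form a family of size at most $r$. On the DPI for this family, the generator sees the same session for two different true diagnoses, a contradiction. ∎

**Example 1.** Queries outside $\mathcal K$ can be stronger. Let $\ell\ge2$ and $\mathcal B=\{O\}$. Let $\mathcal K$ contain the axiom $O\to\mu$ for each of the $2^\ell$ complete conjunctions $\mu$ of literals over $A_1,\dots,A_\ell$. Each minimal diagnosis retains exactly one axiom. A subset of $\mathcal K$ with two or more axioms is always answered negatively, so $2^\ell-1$ queries are needed in the worst case. Asking about $A_1,\dots,A_\ell$ takes only $\ell$.

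Moreover, $A_1$ is entailed by half of the repaired KBs and contradicts the other half. No canonical query splits the diagnoses in this way. In the terminology of [9], this is a non-canonical q-partition with empty $\mathbf D^0$. It answers the question of [9, Sec. 3.4.2] and refutes Conjecture 1 of [12]. ∎

### 3.3 Finding the True Diagnosis with Few Queries

**The Algorithm.** Algorithm 1 maintains a set $F$ of confirmed faults, a density $\lambda$, and a stored list $\mathbf S$ of earlier leading diagnoses. The $j$-th entry of $\mathbf S$ has *weight* $1/j^2$.

> **Algorithm 1.** Start with $F=\emptyset$, $\lambda=1/2$ and empty $\mathbf S$. Repeat the following *round*.
>
> 1. Obtain the leading diagnoses $\mathbf D$. If $F\in\mathbf D$, return $F$.
> 2. If $\mathbf S$ has no compatible entry, replace it by $\mathbf D$, in preference order.
> 3. With probability $1/2$, draw $\mathcal C$ uniformly from $\mathbf D$. Otherwise draw $\mathcal C$ from the compatible entries of $\mathbf S$, in proportion to their weights.
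> 4. Form $Q$ by including each axiom of $\mathcal K\setminus F$ independently with probability $\lambda$, and ask $Q$. If the answer is negative, halve $\lambda$. Otherwise replace $\lambda$ by $\min\{2\lambda,1/2\}$.
> 5. Draw $a$ uniformly from $\mathcal C\setminus F$ and ask $\{a\}$. If the answer is negative, add $a$ to $F$.

A round uses one engine call, two queries, and otherwise only sampling and set operations. For $k=1$, the candidate $\mathcal C$ is simply the leading diagnosis.

**Correctness.** We always have $F\subseteq\mathcal D^*$, and every compatible set contains $F$. By minimality, $F\in\mathbf D$ holds iff $F=\mathcal D^*$. So the output is correct, and $\mathcal C\setminus F\neq\emptyset$ in step 5.

**The Number of Rounds.** We count only rounds that pass step 1. Let $u=|\mathcal D^*\setminus F|\ge1$ at the start of a round. The round is *tuned* if $1/4\le\lambda u\le2$.

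**Lemma 2.** The expected number of rounds is at most three times the expected number of tuned rounds, plus $4\log d+2$.

*Proof.* Let $\varphi=|\log(\lambda\max\{u,1\})|$. Initially $\varphi\le1+\log d$. All executions of step 5 together increase $\varphi$ by at most $\log d$, and each execution of step 4 increases it by at most $1$.

If $\lambda u>2$, the answer in step 4 is negative with probability at least $1-e^{-2}>3/4$. If $\lambda u<1/4$, it is positive with probability at least $3/4$. In either case that answer decreases $\varphi$ by $1$. So step 4 of an untuned round decreases $\varphi$ by at least $1/2$ in expectation.

Let $\alpha$ and $\beta$ be the expected numbers of tuned and untuned rounds among the first $t$. Since $\varphi\ge0$, we obtain $\beta/2\le\alpha+1+2\log d$. Now let $t\to\infty$. ∎

Let $U$ be the least power of two with $U\ge u$. The rounds with a given value of $U$ form *phase* $U$. In this phase, a set $X\subseteq\mathcal K$ is *far* if $|X\triangle\mathcal D^*|>U/4$, and *near* otherwise. Put $\kappa=1/600$.

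**Lemma 3.** In a tuned round, the following hold.

1. If $Y,Y'\subseteq\mathcal K\setminus F$ are disjoint, $|Y|\le u$ and $|Y'|\ge u/8$, then $Q$ misses $Y$ and meets $Y'$ with probability at least $\kappa$.
2. Each compatible far set becomes incompatible with probability at least $\kappa$.
3. If $X$ is compatible and near, at least half of the axioms of $X\setminus F$ are faulty.

*Proof.* Ad 1.: Since $1-\lambda\ge4^{-\lambda}$ for $0\le\lambda\le1/2$, the probability is at least
$$4^{-\lambda u}(1-e^{-\lambda u/8})\ge\tfrac1{16}(1-e^{-1/32})\ge\kappa.$$

Ad 2.: Let $X$ be such a set. If $|X\setminus\mathcal D^*|>U/8$, apply (1.) with $Y=\mathcal D^*\setminus F$ and $Y'=X\setminus\mathcal D^*$. In that event the answer is positive although $Q$ meets $X$.

Otherwise $|\mathcal D^*\setminus X|>U/8\ge|X\setminus\mathcal D^*|$, which implies $|X\setminus F|\le u$. Apply (1.) with $Y=X\setminus F$ and $Y'=\mathcal D^*\setminus X$. In that event the answer is negative although $Q$ misses $X$.

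Ad 3.: The set $X\setminus F$ has at least $u-U/4>U/4$ faulty axioms and at most $U/4$ correct ones. ∎

**Lemma 4.** Let $M\ge Z_1\ge Z_2\ge\dots\ge0$ be random variables, and let some rounds be *marked*. Suppose that the history before round $t$ determines $Z_t$ and whether round $t$ is marked. Let $z,\gamma>0$. If in every marked round
$$Z_t\ge z\quad\text{and}\quad\mathbb E[Z_{t+1}\mid\text{history}]\le(1-\gamma)Z_t,$$
then the expected number of marked rounds is at most $(2/\gamma)\ln(1+M/z)$.

*Proof.* The quantity $\ln(1+Z_t/z)$ is nonnegative and never increases. By concavity, it decreases in round $t$ by at least $(Z_t-Z_{t+1})/(z+Z_t)$. In a marked round this has conditional expectation at least $\gamma/2$. ∎

By conditioning on the history, we may also apply Lemma 4 from a later round on, such as the first round of a phase.

**Proposition 2.** For every DPI, every preference order and every $k\ge1$, if $\mathcal D^*$ has $d$ axioms and rank at most $r$, then Algorithm 1 asks $O(\Phi)$ queries in expectation.

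*Proof.* By Lemma 2 it suffices to count tuned rounds. We divide them into three types.

*Type (a): at least half of $\mathbf D$ is near, or near entries carry at least half of the compatible weight of $\mathbf S$.* Then $\mathcal C$ is near with probability at least $1/4$. By Lemma 3(3.), step 5 confirms a new fault with probability at least $1/8$. The expected number of these rounds is therefore at most $8d$.

*Type (b): not of type (a), and $\mathcal D^*\in\mathbf D$.* Once $\mathcal D^*$ is leading, it remains so. From then on at most two lists $\mathbf S$ are used, because the next list contains $\mathcal D^*$ and is never replaced.

A list in use has a compatible entry at a position at most $r$. Indeed, either it contains $\mathcal D^*$, or all its entries are better than $\mathcal D^*$. So its compatible weight $Z$ lies between $1/r^2$ and $2$. In a round of type (b), more than half of this weight is far. Lemmas 3(2.) and 4, with $\gamma=\kappa/2$, give $O(\log r)$ expected rounds for each of the two lists.

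*Type (c): not of type (a), and $\mathcal D^*\notin\mathbf D$.* Now $\mathbf D$ consists of $k$ diagnoses better than $\mathcal D^*$, and more than $k/2$ of them are far. We bound the expected number of these rounds in phase $U$ in two ways.

First, let $Z$ count the compatible far diagnoses that are better than $\mathcal D^*$. Lemma 4 with $M=r$, $z=k/2$ and $\gamma=\kappa$ gives
$$O(\log(1+r/k)).\tag{1}$$

Second, let $Z$ count *witnesses* of the following two kinds:

- sets of $\lfloor U/8\rfloor+1$ correct axioms that miss all positively answered queries;
- compatible far sets $X\subseteq\mathcal K$ with $|X\setminus\mathcal D^*|\le U/8$.

A compatible far diagnosis contains a witness of the first kind or is one of the second kind. Hence $Z\ge1$ in rounds of type (c). In a tuned round, each witness ceases to be one with probability at least $\kappa$. For the first kind use Lemma 3(1.) with $Y=\mathcal D^*\setminus F$, and for the second use Lemma 3(2.).

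At the start of the phase, a witness of the second kind is determined by $X\setminus F$, which has at most $U$ elements. A witness of the first kind also has at most $U$ elements. As $U<2n$, we get $Z\le2\sum_{j\le U}\binom{2n}j\le2(2en/U)^U$. Lemma 4 with $z=1$ gives
$$O\big(U\nu+U\log(ed/U)\big).\tag{2}$$

It remains to sum over the powers of two $U<2d$. For phases with $U\nu\le\log r$, the bounds (2) sum to $O(\log r+d)$. The other phases satisfy $d/\rho\le U<2d$, so there are at most $2+\log(1+\rho)$ of them. We use (1) for each. Since $\log(1+r/k)\le2\log r$, the total is $O(\Phi)$. ∎

**Remark 1.** In the dynamic mode of [8], the engine returns minimal diagnoses of the DPI extended by the new test cases. These are compatible diagnoses of the input DPI, possibly non-minimal, and $\mathcal D^*$ remains among them. Let $k=1$ and always take the leading diagnosis as $\mathcal C$. Every tuned round then has a near candidate or is counted as in type (c). So Proposition 2 holds for $k=1$, with rank taken in a fixed order on *all* diagnoses of the input DPI. ∎

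With random samples in place of best-first ones, the phases no longer have to be paid for separately.

**Proposition 3.** Let $p$ be a distribution on $\mathbf{mD}$ with $p(\mathcal D^*)>0$. Replace steps 1–3 by drawing $\mathcal C$ from $p$ conditioned on compatibility, and returning $\mathcal C$ if $\mathcal C=F$. Then the expected number of queries is $O(d+\log(1/p(\mathcal D^*)))$.

*Proof.* Tuned rounds in which $\mathcal C$ is near with probability at least $1/2$ number at most $4d$ in expectation. For the other tuned rounds, apply Lemma 4 to the total probability of the compatible diagnoses, with $M=1$, $z=p(\mathcal D^*)$ and $\gamma=\kappa/2$. Lemma 2 covers the untuned rounds. ∎

### 3.4 A Matching Lower Bound

We now show that every generator must pay for the phases.

**The Axioms.** Let $b\ge2$ and $db\le n$. Take atoms $a_{h,v}$ for $h\in[d]$ and $v\in\{0,\dots,b-1\}$, with costs $1+vb^{-h}$. The remaining atoms have cost $1$ and occur in no minimal diagnosis.

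Identify a vector $y\in\{0,\dots,b-1\}^d$ with the set $\{a_{h,y_h}:h\in[d]\}$. By Lemma 1, any nonempty set of vectors is the set $\mathbf{mD}$ of a DPI. Decreasing probability is then the lexicographic order, and all diagnosis probabilities are within a factor $e$ of each other.

**The Diagnoses.** Let $w,m,L$ be positive integers with
$$b^w\ge m^2\quad\text{and}\quad(2^L-1)w\le d.$$
Put $A_1=[d]$. Let $I_j$ consist of the $w$ smallest elements of $A_j$, and let $\pi_j=\max I_j$. Let $A_{j+1}$ be a uniformly random subset of $A_j\setminus I_j$ of size $\lfloor(|A_j|-w)/2\rfloor$. By induction $|A_j|\ge(2^{L-j+1}-1)w$, so $I_1,\dots,I_L$ exist.

Independently, choose the true diagnosis $x$ as a uniformly random vector. For each *level* $j\in[L]$, form a list of $m$ vectors. The entry at a uniformly random index $J_j$ is $x$. Each other entry, called a *decoy*, agrees with $x$ outside $A_j$ and is independently uniform on $A_j$. The minimal diagnoses are all the entries, so there are at most $Lm$.

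**Lemma 5.** On this random instance, every generator asks at least
$$\frac L6\Big(\log\frac mk-3\Big)-1$$
queries in expectation. This remains true if further vectors that agree with $x$ on the first $\pi_L$ coordinates are added to $\mathbf{mD}$.

*Proof.* We may assume that the expectation is finite. Let the generator, just before stopping, also ask the complement of its output. This costs one query and leaves $x$ as the only compatible diagnosis. *Time $t$* means the moment after $t$ answers.

*Stages.* Call a vector *$j$-early* if its first $\pi_j$ coordinates are lexicographically smaller than those of $x$. All elements of $A_{j+1}$ exceed $\pi_j$. Hence every $j$-early diagnosis is a decoy of level at most $j$. It precedes all diagnoses that are not $j$-early, and for $j<L$ it is also $(j+1)$-early.

Let $\tau_j$ be the first time at which fewer than $k$ distinct $j$-early decoys are compatible, and let $\tau_0=0$. Then $\tau_0\le\dots\le\tau_L$, and $\tau_L$ is at most the length of the extended session. *Stage $i$* consists of queries $\tau_{i-1}+1,\dots,\tau_i$. Write $t_i=\tau_i-\tau_{i-1}$ for its length.

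Before time $\tau_i$, all leading diagnoses are $i$-early. Thus the session up to time $\tau_i$ is determined by the data $\mathcal F_i$ consisting of the generator's random choices, $x$, the sets $A_1,\dots,A_i$ and the decoys of levels at most $i$.

*Surprising queries.* Call a query *$j$-surprising* if it contains a faulty atom and all faulty atoms $a_{h,x_h}$ in it have $h\in A_j$. Let $j\ge i$. Given $\mathcal F_i$, any fixed coordinate belongs to $A_j$ with probability at most $2^{-(j-i)}$. Fixing one faulty atom in each negatively answered query, we obtain
$$\mathbb E[\text{number of $j$-surprising queries in stage }i]\le2^{-(j-i)}\,\mathbb E t_i.\tag{3}$$

*An encoding of $J_j$.* Fix $j$, and give a decoder the following side information:

- the generator's random choices and the sets $A_1,\dots,A_j$;
- the coordinates of $x$ outside $A_j$;
- the decoys of levels below $j$;
- the whole list of level $j$, without the index $J_j$.

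The decoys of lower levels do not depend on the values of $x$ on $A_j$. So, given the first three items and any value of $J_j$, the $m$ entries of the list are independent and uniform on $A_j$. Therefore $J_j$ is uniform on $[m]$ and independent of the side information.

We describe a message from which the decoder can replay the session up to time $\tau_j$. Before that time, the leading diagnoses are the $k$ smallest compatible vectors among those it knows. So it can compute the next query. The message supplies one *surprise bit* saying whether this query is $j$-surprising. The answer is negative iff it is, or the query contains a faulty atom with coordinate outside $A_j$.

For $i<j$, the decoder knows the first $\pi_i$ coordinates of $x$, so it recognizes $\tau_i$ by itself. At each time from $\tau_{j-1}$ to $\tau_j$, the message supplies a *stop bit* saying whether $\tau_j$ has been reached.

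At time $\tau_j$, the decoder sorts the compatible entries of the list of level $j$ lexicographically, breaking ties by index. The message ends with the position $\theta$ of entry $J_j$ in this order. This determines $J_j$.

Each entry before position $\theta$ is $j$-early or agrees with $x$ on $I_j$. So the first $\theta$ entries have at most $k$ distinct restrictions to $I_j$. Hence $\theta-k$ is at most the number of pairs of entries that agree on $I_j$, and
$$\mathbb E\theta\le k+\binom m2b^{-w}\le k+\tfrac12.\tag{4}$$

*The length of the message.* Assign probabilities to its successive symbols as follows:

- A stop bit is uniform.
- A surprise bit in stage $i$ says "surprising" with probability $2^{-(j-i+1)}$.
- The position $\theta$ is geometric with parameter $1/(2k)$.

The decoder always knows which rule applies next. So, given the side information, the probabilities of the $m$ possible messages sum to at most $1$. Define the *length* of a message as the negative logarithm of its probability. By Jensen's inequality, its expected length is at least $\log m$.

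For an upper bound we use $-\log(1-\xi)\le2\xi$ for $0\le\xi\le1/2$. In stage $i=j-s$ with $s\ge1$, a surprising query contributes $s+1$ and any other query at most $2^{-s}$. By (3), the stage contributes at most $(s+2)2^{-s}\,\mathbb Et_i$ in expectation. Stage $j$, including its stop bits, contributes $2t_j+1$. The position contributes at most $\log(2k)+(\theta-1)/k$, which has expectation at most $\log k+2$ by (4). Consequently,
$$\log\frac mk-3\le\sum_{i=1}^j(j-i+2)\,2^{-(j-i)}\,\mathbb Et_i.$$

*Summation.* Sum over $j\in[L]$ and use $\sum_{s\ge0}(s+2)2^{-s}=6$. This gives $L(\log(m/k)-3)\le6\,\mathbb E\tau_L$. Subtracting the extra query proves the bound.

Added vectors as in the statement are never $j$-early for $j\le L$. They do not affect the session up to time $\tau_L$, so the same proof applies. ∎

**Proposition 4 (Main Result).** For $k\ge1$, $2\le2d\le n$ and $d<r\le\binom nd$,
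$$T(n,d,r,k)=\Theta\Big(d+\log r+\log\big(1+\tfrac rk\big)\log(1+\rho)\Big).$$
The lower bound already holds for propositional DPIs ordered, without ties, by independent fault probabilities. The generator may know $d$, $r$ and these probabilities, and may use unlimited computation.

*Proof.* The upper bound is Proposition 2. Write $T=T(n,d,r,k)$. We show that each of the three terms is $O(T)$. For the first two, use Lemma 1 with any costs that give no ties, choose $\mathcal D^*$ uniformly from $\mathbf{mD}$, and fix the generator's random choices.

*First term.* As in [5], let $\mathbf{mD}$ consist of all $d$-subsets of a $(d+1)$-set. A query is answered positively either for all of them or for at most one. Each query thus splits off at most one diagnosis, and $T\ge(1+\dots+d)/(d+1)=d/2$.

*Second term.* Let $\mathbf{mD}$ consist of any $r$ sets of size $d$. Their answer sequences form a prefix-free binary code, so $T\ge\log r$.

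*Third term.* If $\log(1+\rho)\le8$, this term is $O(\log r)$. Otherwise put
$$b=\lfloor n/d\rfloor,\qquad w=\Big\lceil\frac{2\log r}{\log b}\Big\rceil,\qquad L=\lfloor\log(1+d/w)\rfloor,\qquad m=\lfloor r/L\rfloor.$$
Since $b\ge2$, we have $\nu\le3\log b$. Hence $w\le1+6(\log r)/\nu\le7d/\rho$, and
$$L\ge\log(1+\rho)-4\ge\tfrac12\log(1+\rho).$$
Also $L\le\log(1+d)<r$, so $m\ge r/(2L)$.

The conditions of the construction hold, and $x$ has rank at most $Lm\le r$. Lemma 5 yields
$$L\log(r/k)\le6(T+1)+L(\log L+4)=O(T+d)=O(T).$$
Finally, $\log(1+r/k)\le1+\max\{0,\log(r/k)\}$ and $L=O(d)$. Thus $L\log(1+r/k)=O(T)$, as required. ∎

Sequential diagnosis usually measures the number of queries averaged over the true diagnosis. No strategy with binary answers can bring this average below the entropy of the diagnosis distribution.

**Corollary 1.** Let $n\ge4$. Let $\mathcal D^*$ be drawn from a distribution $p$ on $\mathbf{mD}$ with entropy $H$ and mean size $\bar d$, and order the diagnoses by decreasing probability.

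1. For every such $p$, Algorithm 1 with $k=1$ asks $O(\bar d+H\log\log n)$ queries on average.
2. For infinitely many $n$ and every generator with $k\le n^{(\log n)/8}$, there is a DPI with independent fault probabilities on which the average is $\Omega((\bar d+H)\log\log n)$.
3. With random sampling as in Proposition 3, the average is always $O(\bar d+H)$.

*Proof.* Ad 1.: We have $1+\rho\le(1+\log(2n))(1+d/\log r)$ and $\log r\cdot\log(1+d/\log r)=O(d)$. Hence
$$\Phi=O(d+\log r\cdot\log\log n).$$
A diagnosis of rank $r\ge2$ has probability at most $1/r$. For rank $1$, Proposition 2 with $r=2$ gives $O(d)$. Now average over $p$.

Ad 2.: For a large integer $s$, take
$$b=2^s,\quad d=s^2,\quad n=db,\quad m=2^d,\quad w=2s,\quad L=\lfloor\log(1+s/2)\rfloor-1.$$
Then $I_{L+1}$ also exists, $L=\Theta(\log\log n)$, and $k\le2^{d/2}$. Add to $\mathbf{mD}$ all $m^2$ vectors that agree with $x$ outside $I_{L+1}$. Lemma 5 gives $\Omega(dL)$ expected queries.

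The resulting DPI does not depend on the values of $x$ on $I_{L+1}$. Given all other choices, $x$ is uniform among the added vectors. So there is a fixed DPI on which the uniform average over these vectors is $\Omega(dL)$. This DPI has at most $2m^2$ minimal diagnoses, each of probability at least $1/(2em^2)$. The average under $p$ is therefore also $\Omega(dL)$, while $\bar d+H\le3d+1$.

Ad 3.: Average Proposition 3 over $p$. ∎

### 3.5 Minimizing the Number of Axioms Shown

The random queries of Algorithm 1 can be large. The instance in Proposition 1(1.) shows that short sessions sometimes require large queries. For a user who examines axioms one at a time, a more suitable cost is the *effort*, that is, the sum of the sizes of all queries.

For $\mathbf G\subseteq\mathbf{mD}$, let $\Delta(\mathbf G)$ be the least worst-case effort of a deterministic strategy that knows $\mathbf G$ and identifies any member of it by queries as in Definition 2.

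> **Algorithm 2.** Start with $F=\emptyset$. In each round, obtain the best compatible diagnosis $\mathcal C$. If $\mathcal C=F$, return it. Otherwise ask about each axiom of $\mathcal C\setminus F$ separately, and add the faulty ones to $F$.

Correctness follows as for Algorithm 1.

**Proposition 5.**

1. Let $\mathbf G$ be an initial segment of the preference order that contains $\mathcal D^*$ and whose members have at most $d$ axioms. Then Algorithm 2 has effort at most $(\Delta(\mathbf G)+2)\,d(d+1)/2$.
2. For all $d\ge3$, $k\ge1$ and every generator, there is a DPI whose minimal diagnoses have at most $d$ axioms, and a true diagnosis, for which the expected effort is $\Omega(d^2\Delta(\mathbf{mD}))$. The order is induced by independent fault probabilities, and $n$ may be exponential in $d$.

*Proof.* Ad 1.: Write $\Delta=\Delta(\mathbf G)$ and fix $F\subsetneq\mathcal D^*$. Run an optimal strategy for $\mathbf G$ as if exactly $F$ were faulty, until it stops or no member of $\mathbf G$ agrees with the answers. Let $W$ be the set of axioms outside $F$ in its queries. Then $|W|\le\Delta$. A member of $\mathbf G$ that contains $F$ and misses $W$ gives the same answers, so there is at most one such member.

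Now consider the rounds of Algorithm 2 that start with $F$ and find no new fault. Their candidates $\mathcal C$ belong to $\mathbf G$ and contain $F$. The nonempty sets $\mathcal C\setminus F$ are pairwise disjoint, because each is found to be entirely correct. So there are at most $\Delta+1$ such rounds, followed by one round that enlarges $F$. Each costs at most $d-|F|$. Sum over $|F|=0,\dots,d-1$.

Ad 2.: Put $a=\lfloor d/3\rfloor$, $g=k+a$ and $E=a^2g$.

*The instance.* Choose $f_1,\dots,f_a$ independently and uniformly from disjoint pools $V_1,\dots,V_a$ of $4E$ atoms each. Let $\mathcal D^*=\{f_1,\dots,f_a\}$.

For each $i\in[a]$, create $g$ *cells of depth $i$*, all on fresh atoms. A cell consists of a set $S$ of $2a$ atoms and of $g$ *tag* atoms for each $Y\subseteq S$. It has an independent, uniformly random *secret* $\sigma\in S$. Its decoys are the sets
$$\{f_1,\dots,f_{i-1}\}\cup Y\cup\{z\},\qquad\sigma\in Y\subseteq S,\quad z\text{ a tag of }Y.$$
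Each decoy has its own tag, and no decoy contains $f_a$. So Lemma 1 applies to the family consisting of $\mathcal D^*$ and all decoys. Its members have at most $3a\le d$ axioms.

Number the tags $1,\dots,M$ cell by cell, in order of depth, and within a cell by decreasing $|Y|$. Give tag $h$ cost $hd$, the atoms of $V_a$ cost $(M+1)d$, and all other atoms cost $1$. The decoys are then ordered by their tags, and $\mathcal D^*$ comes last.

A strategy that knows the family asks, one atom at a time, about $f_1,\dots,f_a$, the $g$ secrets of the relevant depth, the relevant set $S$, and the $g$ relevant tags. Thus $\Delta(\mathbf{mD})\le3a+2g\le5g$.

*One cell.* Fix the generator's random choices, a cell of depth $i$, the atoms $f_1,\dots,f_{i-1}$, and the secrets of all other cells. Define a *reference run* in which exactly $f_1,\dots,f_{i-1}$ are treated as faulty. In it, the engine draws on the earlier cells and on this cell, with decoys for *all* $Y\subseteq S$. End the run if the generator stops. Also end it, without answering the last query, once the queries contain at least $a$ distinct atoms of the cell or have total size at least $E$.

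This run does not depend on $\sigma,f_i,\dots,f_a$. Its answered queries contain none of these atoms with probability at least $1-\frac12-\frac14=\frac14$.

In that event, the real session follows the reference run. The answers are clearly the same. To compare the leading diagnoses at any time, let $Y$ consist of the atoms of $S$ that occur in no positively answered query. Then $\sigma\in Y$, and at least $k$ tags of $Y$ have not been asked. The corresponding decoys are compatible, and every compatible decoy of the cell uses a subset of $Y$. So in both runs the leading diagnoses come from earlier cells or use this set $Y$, and they coincide.

The generator cannot stop in the reference run, because that run is shared by instances with different $f_a$. Hence, with probability at least $1/4$, the real session shows at least $a$ atoms of this cell or has effort at least $E$.

*All cells.* Suppose this last event occurs for $X$ of the $ag$ cells. The cells are disjoint and $E=a\cdot ag$, so the effort is at least $aX$. Its expectation is therefore at least $a^2g/4$. On some instance, the expected effort is thus at least $a^2\Delta(\mathbf{mD})/20$. ∎

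## 4 Summary and Conclusion

We have analyzed complete debugging sessions in which queries are sets of axioms and are generated from best-first leading diagnoses alone.

1. *Number of queries.* The optimum is determined up to a constant factor in all four parameters, for $2d\le n$ and $d<r\le\binom nd$. Attaining it requires randomization and axioms outside the leading diagnoses.
2. *Number of leading diagnoses.* One suffices for $O(d+\log r\cdot\log\log n)$ expected queries. For fixed $\varepsilon>0$, raising $k$ as far as $r^{1-\varepsilon}$ does not change the order of the worst case.
3. *Best-first and random samples.* Measured against entropy plus mean diagnosis size, best-first samples lose a worst-case factor $\Theta(\log\log n)$ for polynomial $k$. Random samples lose only a constant factor.
4. *Number of axioms shown.* Asking about the axioms of the best diagnosis one by one attains the optimal worst-case ratio $\Theta(d^2)$ when $n$ is unrestricted.

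The two cost measures are handled by different algorithms, the constants have not been optimized, and the engine's running time is not counted. The lower bounds concern the information that leading diagnoses carry. They do not cover debuggers that inspect the formulas, ask about implicit entailments, or run the engine on hypothetical test cases.

## References

1. M. Aldridge, O. Johnson, J. Scarlett. Group testing: An information theory perspective. arXiv:1902.06002, 2019.
2. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM* 48(4), 2001.
3. J. de Kleer, B. C. Williams. Diagnosing multiple faults. *Artificial Intelligence* 32(1), 1987.
4. J. de Kleer, B. C. Williams. Diagnosis with behavioral modes. *IJCAI*, 1989.
5. M. Gonen, M. Langberg, A. Sprintson. Group testing on general set-systems. arXiv:2202.04988, 2022.
6. F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association* 67, 1972.
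7. H. Nikpey, S. Sarkar, S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. arXiv:2412.17751, 2024.
8. P. Rodler. *Interactive Debugging of Knowledge Bases*. PhD thesis, Alpen-Adria-Universität Klagenfurt, 2015.
9. P. Rodler. Towards better response times and higher-quality queries in interactive knowledge base debugging. arXiv:1609.02584, 2016.
10. P. Rodler. Sequential model-based diagnosis by systematic search. *Artificial Intelligence* 323, 2023.
11. P. Rodler, F. Elichanova. Do we really sample right in model-based diagnosis? arXiv:2009.12178, 2020.
12. P. Rodler, W. Schmid, K. Schekotihin. Inexpensive cost-optimized measurement proposal for sequential model-based diagnosis. arXiv:1705.09879, 2017.
13. J. Scarlett. Noisy adaptive group testing: Bounds and algorithms. arXiv:1803.05099, 2018.
14. K. Shchekotykhin, G. Friedrich, P. Fleiss, P. Rodler. Interactive ontology debugging: Two query strategies for efficient fault localization. *Journal of Web Semantics* 12–13, 2012.
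15. E. Triesch. A group testing problem for hypergraphs of bounded rank. *Discrete Applied Mathematics* 66, 1996.
16. I. Vorobyev. Note on generalized group testing. arXiv:2211.04264, 2022.
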